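\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gr}{G_{\leftrightarrow}}
\DeclareMathOperator{\Tr}{Tr}

\title{The Minimax Regret of Partial Sufficient Factor Broadcasting\\ via the Lov\'asz Theta Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sufficient factor broadcasting, workers exchange rank-one updates and never their parameter matrices. We determine what such a system can achieve when each update reaches only some of the workers and is not forwarded. The setting is online learning with Lipschitz convex losses, unconstrained replicas and a comparator in the Frobenius ball. For every delivery pattern known in advance, the minimax regret over all protocols is a Lov\'asz theta function of the pattern. This is exact in high dimension and correct up to a factor $2/\pi$ in every dimension. On a fixed network of $P$ workers that act one at a time in an unknown order, the regret after $n$ steps is, in the same sense, $(1+o(1))\sqrt{\vartheta n}$, where $\vartheta$ is the Lov\'asz number of the graph of \emph{reciprocal} links. Thus one-way links are asymptotically worthless on worst-case data. With $Q$ reciprocal peers, the gain over isolated workers is $Q+1$ for disjoint cliques, $\Theta(\sqrt Q)$ for triangle-free non-bipartite Ramanujan graphs, and $2$ for the hypercube. We also find the minimax regret when arbitrary messages are allowed. For synchronous stochastic optimization of a common convex objective, we obtain the speedup $P/\vartheta$ in the noise term, and we show that unit weights can diverge on every connected undirected network that is not complete.
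\end{abstract}

\section{Introduction}

Many learning problems have a parameter matrix $W\in\R^{J\times D}$ and losses of the form $f(Wa)$. A subgradient of such a loss is an outer product $ua^\top$. Xie et al.~\cite{xie} call $u$ and $a$ \emph{sufficient factors} (SFs). In their sufficient factor broadcasting (SFB) model, each of $P$ workers keeps a replica of $W$ and sends its SFs to all the others. A message then holds $J+D$ numbers instead of $JD$. Replicas are never averaged. They stay close because every update soon reaches every worker.

The drawback is that the number of messages grows as $P^2$. Xie et al.\ suggest sending each update to $Q=O(\log P)$ peers only, in the hope of keeping the speedup linear, and they leave the effect of the topology open. The usual theory of decentralized learning does not apply, since it relies on averaging parameters with neighbors. A worker in partial SFB receives gradients taken at points that it cannot reconstruct, because those points depend on updates that it has never seen.

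In this paper we solve the problem exactly for worst-case data streams, under Assumption~\ref{ass} below. Our results are as follows.
\begin{itemize}
\item For every known delivery pattern, the minimax regret of protocols that send only SFs is the value of a semidefinite program of Lov\'asz type. SFB with suitable scalar weights attains it (Theorem~\ref{thm:main}). Delays, lost messages and sparse topologies are special cases.
\item With arbitrary messages, the minimax regret is the value of a flow problem (Theorem~\ref{thm:flow}). The two formulas together give the price of never sending the matrix. They also give the minimax regret for every known sequence of delays.
\item On a fixed network with an unknown order of steps, the asymptotic answer is the Lov\'asz number of the reciprocal links (Theorem~\ref{thm:net}). The benefit of one-way links vanishes. On a family of expanders it does so at the exact rate $1/\log n$ (Theorem~\ref{thm:oneway}).
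\item The same weights give a parallel speedup in stochastic optimization. On several natural topologies this speedup is optimal, up to a constant, among protocols with nonnegative weights for nonsmooth objectives with dominant noise (Theorem~\ref{thm:stoch}).
\end{itemize}
The regret formulas are exact when $J\ge n$, and they hold up to a factor $2/\pi$ for all $J$ and $D$.

The closest earlier bounds, due to Cesa-Bianchi, Cesari and Monteleoni~\cite{ccm} in a related model, involve the independence number $\alpha$ from below and the clique cover number $\bar\chi$ from above. In our model neither is the answer. On a uniformly random graph, $\alpha=\Theta(\log P)$ and $\bar\chi=\Theta(P/\log P)$, whereas $\vartheta=\Theta(\sqrt P)$~\cite{juhasz}.

\section{Delivery Graphs of Matrix-Parametrized Learning}

Training consists of steps $t=1,\dots,n$. At step $t$ some worker fixes a replica $W_t$, incurs the loss $f_t(W_ta_t)$, and computes the update
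\[
\Delta_t=u_ta_t^\top,\qquad u_t\in\partial f_t(W_ta_t).
\]
Parameter and update matrices carry the Frobenius inner product and norm. For all other matrices, $\|\cdot\|$ is the operator norm. The \emph{regret} is
\[
\sum_{t=1}^n f_t(W_ta_t)-\min_{\|U\|\le1}\sum_{t=1}^n f_t(Ua_t).
\]

\begin{assum}\label{ass}
(1) Each $f_t:\R^J\to\R$ is convex and $1$-Lipschitz, and $\|a_t\|\le1$. (2) The stream $(f_t,a_t)$ is otherwise arbitrary. (3) There is no regularizer, and the replicas are unconstrained.
\end{assum}

\noindent\textbf{Delivery graphs:}
The \emph{delivery graph} $H$ has vertices $1,\dots,n$. Steps $s<t$ are adjacent when the SFs of step $s$ are available at step $t$. Any graph can occur. In particular, $t$ may see $s$ without seeing what $s$ saw.

\medskip
\noindent\textbf{SF protocols:}
In an \emph{SF protocol}, $W_t$ is an arbitrary function of $a_t$, of shared random coins, and of the SFs of the earlier neighbors of $t$. It need not be linear. Random replicas are assumed integrable. The \emph{minimax regret} is the infimum over protocols of the supremum over streams of the expected regret.

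\medskip
\noindent\textbf{Theta functions:}
Call unit vectors $(x_t)$ a \emph{labeling} of a graph if adjacent vertices receive orthogonal vectors. Define
\[
\theta(H)=\max\Big\{\Big\|\sum_t x_t\Big\| : (x_t)\text{ is a labeling of }H\Big\}.
\]
Call a symmetric matrix \emph{supported on} a graph if it vanishes at all distinct non-adjacent pairs. Passing to Gram matrices, $\theta(H)^2$ is the maximum of $\one^\top B\one$ over $B\succeq0$ with unit diagonal and zeros on the edges. The identity is strictly feasible, so semidefinite duality gives
\begin{equation}\label{eq:dual}
\theta(H)^2=\min\{\Tr K: K\succeq\one\one^\top,\ K\text{ supported on }H\}.
\end{equation}
This is the version of the Lov\'asz number in which all vertices carry equal weight. For the Lov\'asz number itself we use two formulas from~\cite{lovasz}:
\begin{align}
\vartheta(G)&=\min\{\lambda: \lambda A\succeq\one\one^\top,\ A\text{ supported on }G,\ A_{pp}=1\text{ for all }p\},\label{eq:lov1}\\
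\vartheta(G)&=\max\Big\{\sum_p\ip{x_p}{c}^2:(x_p)\text{ is a labeling of }G,\ \|c\|=1\Big\}.\label{eq:lov2}
\end{align}

\section{Weighted Sufficient Factor Broadcasting}

The optimal protocol sends the same messages as SFB. The only change is that the receiver multiplies each update by a scalar.

\medskip
\noindent\textbf{Known delivery graph:}
Let $K$ attain the minimum in \eqref{eq:dual}, and set
\begin{equation}\label{eq:wsfb}
W_t=-\eta\sum_{s<t}K_{ts}\Delta_s .
\end{equation}
Since $K$ is supported on $H$, this uses only updates that have arrived.

\medskip
\noindent\textbf{Fixed network:}
A \emph{network} $G$ is a directed graph on the workers that records who hears whom. One worker $p_t$ acts at step $t$. Before the next step, its SFs reach the workers that hear it, and they are not forwarded. Each worker keeps its own SFs. The network and the order $(p_t)$ determine $H$.

Let $\Gr$ be the undirected graph of pairs that hear each other, and let $A$ attain the minimum in \eqref{eq:lov1} for $\Gr$. All replicas start at $0$. When worker $q$ produces $\Delta$, every worker $p$ with $A_{pq}\ne0$ performs
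\begin{equation}\label{eq:net}
W_p\leftarrow W_p-\eta A_{pq}\Delta .
\end{equation}
This needs one replica per worker and one weight per link. It needs no knowledge of the order.

\medskip
\noindent\textbf{SFB vs full-matrix messages:}
For comparison, a \emph{general protocol} may send any message from a completed step to its later neighbors in $H$. Consider a random increasing path in $H$, where a single vertex counts as a path. Let $y_t$ be the probability that it contains $t$, and let $y_{st}$ be the probability that it moves directly from $s$ to $t$. Define
\[
\phi(H)^2=\min\sum_t\frac1{y_t},
\]
with the minimum over distributions of the path. An optimal distribution gives the averaging rule
\begin{equation}\label{eq:flow}
W_t=\sum_{s<t}\frac{y_{st}}{y_t}V_s,\qquad V_t=W_t-\frac{\eta}{y_t}\Delta_t ,
\end{equation}
in which step $t$ sends the full matrix $V_t$.

\section{Cost Analysis and Theory}

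We now state the results. Theorems~\ref{thm:main}--\ref{thm:oneway} and Corollary~\ref{cor:delay} are under Assumption~\ref{ass}. All proofs are in the appendix.

\medskip
\noindent\textbf{Arbitrary delivery patterns:}

\begin{thm}\label{thm:main}
Let $H$ be any delivery graph, known in advance. Protocol \eqref{eq:wsfb} with $\eta=1/\theta(H)$ has regret at most $\theta(H)$. The minimax regret of SF protocols equals $\theta(H)$ if $J\ge n$, and it is at least $\frac2\pi\theta(H)$ for all $J,D\ge1$.
\end{thm}

Intuitively, a gradient can be made unpredictable by making it orthogonal to all the gradients that its worker has seen. The theorem says that the worst stream consists of such gradients, with their sum as long as possible. The hard losses are linear, so it would not help to send the whole loss function in place of the SFs.

Let $H^*$ join $s<t$ whenever $H$ contains an increasing path from $s$ to $t$.

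\begin{thm}\label{thm:flow}
Let $H$ be known in advance. Then $\phi(H)=\theta(H^*)$, and protocol \eqref{eq:flow} with $\eta=1/\phi(H)$ has regret at most $\phi(H)$. The minimax regret of general protocols equals $\phi(H)$ if $J\ge n$, and it is at least $\frac2\pi\phi(H)$ for all $J,D\ge1$.
\end{thm}

The price of sending only SFs is therefore $\theta(H)/\theta(H^*)$. There is no loss when $H=H^*$, that is, when delivery is causally consistent. Delayed full broadcast is such a case.

\begin{cor}\label{cor:delay}
Let $d_1,\dots,d_n\ge0$ be known integers, and suppose that step $s$ is available at step $t$ exactly when $s+d_s<t$. Then
\[
\theta(H)=\phi(H)=\max_\nu\sum_{t=1}^n\sqrt{\nu(\{t,\dots,t+d_t\})},
\]
where $\nu$ ranges over probability distributions on the positive integers.
\end{cor}

\noindent\textbf{Network topologies:}
Full broadcast has $\theta(H)=\sqrt n$. Isolated workers with equal loads have $\theta(H)=\sqrt{Pn}$. We therefore call $Pn/\theta(H)^2$ the \emph{gain} of a delivery graph. It equals $P$ in the first case and $1$ in the second.

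\begin{thm}\label{thm:net}
Let $G$ be any network and let $\vartheta=\vartheta(\Gr)$. For every order of the $n$ steps, protocol \eqref{eq:net} with $\eta=\sqrt{\vartheta/n}$ has regret at most $\sqrt{\vartheta n}$. Conversely, as $n\to\infty$ with $G$ fixed, there are orders for which
\[
\theta(H)\ge(1-o(1))\sqrt{\vartheta n}.
\]
By Theorem~\ref{thm:main}, the converse applies to all SF protocols, even those that know the order.
\end{thm}

So the asymptotic gain of a network, for the worst order, is
\[
S(G)=P/\vartheta(\Gr).
\]
It can be computed in polynomial time to any fixed precision. Table~\ref{tab} lists examples. With $Q=O(\log P)$ peers the gain is $O(\log P)$, however the peers are chosen. Connectivity is not what matters: disjoint cliques do much better than triangle-free expanders of the same large degree.

\begin{table}[h]
\centering
\begin{tabular}{l|l}
\hline
\textbf{Network} & \textbf{Gain} $S(G)$\\
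\hline\hline
Complete graph & $P$\\
Any network in which each worker sends to at most $Q$ peers & at most $Q+1$\\
Disjoint cliques of size $Q+1$ & $Q+1$\\
Triangle-free non-bipartite $Q$-regular Ramanujan graph & between $1+\frac12\sqrt Q$ and $1+\sqrt Q$\\
Uniformly random undirected graph & $\Theta(\sqrt P)$ with high probability\\
Hypercube, or undirected ring of even length & $2$\\
Any network without reciprocal links & $1$\\
\hline
\end{tabular}
\caption{Asymptotic gain of partial SFB without forwarding.}\label{tab}
\end{table}

\noindent\textbf{One-way links:}
The last row of the table is a limit. The next theorem shows how it is approached. Let $M_{pq}=1$ if $p$ hears $q\ne p$, and $M_{pq}=0$ otherwise.

\begin{thm}\label{thm:oneway}
Let $G$ have no reciprocal links, and let all its in-degrees and out-degrees equal $Q\ge1$. Let the workers act in round-robin order for $m\ge2$ passes, so that $n=Pm$.
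\begin{itemize}
\item[(a)] The gain is at least $1$ and at most $1+(1+6Q)/\ln m$.
\item[(b)] If $Q\le P/4$ and $\lambda=\|M-\frac QP\one\one^\top\|$, then
\[
\frac{Q}{1+\lambda\lceil\log_2n\rceil}\ \le\ \frac{Pn}{\theta(H)^2}\ \le\ 1+\frac{2+8\lambda}{\ln m}.
\]
\end{itemize}
\end{thm}

By (a), $O(\log P)$ one-way peers give only a constant gain once $n\ge P^2$. For an example of (b), let $P\equiv5\pmod 8$ be prime, and let $p$ hear $q$ when $p-q$ is a nonzero fourth power modulo $P$. No link is reciprocal, because $-1$ is not a fourth power. Here $Q=(P-1)/4$, and the standard bound on Gauss sums gives $\lambda\le\sqrt P$. Every worker hears about a quarter of the cluster, yet for $n\ge P^2$ the gain is
\[
\Theta\big(1+\sqrt P/\log n\big).
\]

\noindent\textbf{Convergence analysis on a common objective:}
We now let all workers act at once. Let $G$ be undirected with maximum degree $Q$, and let $F$ be convex. In round $r=0,\dots,C-1$, worker $p$ obtains from its own oracle a stochastic subgradient $\Delta_p^r$ of $F$ at $W_p^r$. Given the past, these are independent across workers, have mean in $\partial F(W_p^r)$, and have variance at most $\sigma^2$. The synchronous form of \eqref{eq:net} is
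\begin{equation}\label{eq:bsp}
W_p^0=0,\qquad W_p^{r+1}=W_p^r-\eta_r\sum_qA_{pq}\Delta_q^r .
\end{equation}
Write $\bar W_p=\frac1C\sum_{r<C}W_p^r$.

Call a protocol \emph{nonnegative} if every replica and output of a worker is minus a nonnegative combination of the updates that it has computed or received. The coefficients may be adaptive. This covers SFB with varying step sizes, momentum, weight decay and iterate averaging. Let $S^+(G)$ be the least $s$ for which $G$ has a labeling $(x_p)$ and a unit vector $c$ with $\ip{x_p}{x_q}\ge0$ and $\ip{x_p}{c}\ge s^{-1/2}$ for all $p,q$. By \eqref{eq:lov2}, $S\le S^+$.

\begin{thm}\label{thm:stoch}
Write $S=S(G)$ and $S^+=S^+(G)$.
\begin{itemize}
\item[(a)] Let $A$ attain \eqref{eq:lov1} and let $\|U\|\le R$. With a suitable constant step size, \eqref{eq:bsp} satisfies
\[
\frac1P\sum_p\E F(\bar W_p)-F(U)\le
\begin{cases}
R\sqrt{\dfrac{\sigma^2+(Q+1)\Lambda^2}{SC}}&\text{if $F$ is $\Lambda$-Lipschitz},\\[3mm]
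\dfrac{2\sigma R}{\sqrt{SC}}+\dfrac{2(Q+1)LR^2}{SC}&\text{if $F$ is $L$-smooth and $U$ minimizes $F$.}
\end{cases}
\]
\item[(b)] Let $k=\lceil\log_2(2P)\rceil$, $C\ge(Q+1)k$ and $J\ge Pk$. There are a $\Lambda$-Lipschitz convex $F$ with $(Q+1)\Lambda^2\le\sigma^2$, oracles as above, and $U$ with $\|U\|\le R$, with the following property. For every nonnegative protocol, with probability at least $1/2$, the output $W$ of every worker has
\[
F(W)-F(U)\ge\frac{\sigma R}{\sqrt{6S^+C}}.
\]
\item[(c)] Let $A$ be symmetric with a negative eigenvalue, and let $\eta_r>0$ be deterministic with $\sum_r\eta_r=\infty$. Then $\E\sum_p\|W_p^r\|^2\to\infty$ in \eqref{eq:bsp} for a one-dimensional least squares problem with i.i.d.\ data. This applies to unit weights on every connected graph that is not complete.
\end{itemize}
\end{thm}

We have $S^+\le2S$ for the cliques, Ramanujan graphs, hypercubes and rings in Table~\ref{tab}. On these graphs, (b) matches the first bound in (a) up to a constant. Part (c) shows that the weights are needed: merely deleting links from SFB can make it diverge, even with step sizes of order $1/\sqrt r$.

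\section{Related Works and Discussion}

Xie et al.~\cite{xie} prove convergence of SFB under full broadcast with bounded staleness. A later version~\cite{xie16} studies partial broadcast, with an error term that depends on the number of omitted peers. Regret is also the measure used in the analysis of stale synchronous systems in~\cite{ho}.

Cesa-Bianchi et al.~\cite{ccm} study agents that share feedback with their neighbors. They obtain regret of order $\sqrt{\bar\chi n}$ for adversarial orders, and the optimal order $\sqrt{\alpha n}$ for random orders independent of the losses. Their agents have a constrained decision set and observe whole loss functions. The clique cover upper bound and the independent set lower bound both carry over to our model, where Theorem~\ref{thm:net} closes the gap between them.

For complete $H$, Theorem~\ref{thm:main} recovers the value $\sqrt n$ of Abernethy et al.~\cite{abrt}, whose adversary also plays orthogonal gradients. Fixed delays are treated in~\cite{wo}. Arbitrary delays and missing updates are treated in~\cite{qk,hsieh}, with bounds in terms of aggregate quantities such as the total delay. Those methods do not need to know the pattern, while our formulas are exact for each known pattern. The graph oracle model of~\cite{woodworth} gives each query access to all its ancestors, which corresponds to $H^*$.

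Several of our tools are borrowed. Coupling learners through a positive semidefinite matrix is the multitask method of~\cite{ccg}. Orthonormal representations have been used as kernels in~\cite{jethava}. Passing from vectors to Gaussian signs is the rounding of~\cite{gw}. The dyadic decomposition and the matrix $1/(b-a)$ in the proof of Theorem~\ref{thm:oneway} are the classical devices behind the Rademacher--Menshov theorem and the logarithmic norm of triangular truncation~\cite{kp}. The parameter $S^+$ is a nonnegative variant of $\vartheta$ in the manner of Szegedy~\cite{szegedy}. The objective in Theorem~\ref{thm:stoch}(b) is of the type used by Nemirovski and Yudin~\cite{ny}.

The Euclidean geometry is essential. For comparators in the $\ell_1$ ball and gradients in the $\ell_\infty$ ball, one might expect regret $O(\sqrt{\vartheta n\log D})$. A construction based on Haemers' rank bound~\cite{haemers} rules this out.

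\begin{prop}\label{prop:l1}
Let $P\ge2$ be a power of two, $J=1$ and $D=2P$. There is an undirected network with $\vartheta\le\sqrt{2P}$ on which the following holds. For round-robin order with an odd number of passes, linear losses with gradients in $\{\pm1\}^D$, and comparators in the unit $\ell_1$ ball, the minimax regret of SF protocols is at least $\sqrt{Pn/2}$.
\end{prop}

Three questions remain open. We have not treated constraints or proximal steps. We have not treated delivery patterns that are unknown, beyond the order of steps on a fixed network. Finally, for a common objective our lower bound covers only nonnegative protocols, nonsmooth objectives and undirected networks. In particular, we do not claim that one-way links are useless on i.i.d.\ data.

\appendix
\section{Proofs}

We use repeatedly that $\sum_{s,t}Z_{st}\ip{\Delta_s}{\Delta_t}\ge0$ whenever $Z\succeq0$. Under Assumption~\ref{ass} we have $\|\Delta_t\|\le1$. By convexity, the regret against $U$ is at most $\sum_t\ip{\Delta_t}{W_t-U}$.

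\subsection*{Proof of Theorem \ref{thm:main}}

\emph{Upper bound.} Let $K$ be any feasible matrix in \eqref{eq:dual}, and let $\Sigma=\sum_t\Delta_t$. Since $K$ is symmetric and $K\succeq\one\one^\top$,
\[
\sum_t\ip{\Delta_t}{W_t}
=-\frac\eta2\sum_{s,t}K_{st}\ip{\Delta_s}{\Delta_t}+\frac\eta2\sum_tK_{tt}\|\Delta_t\|^2
\le-\frac\eta2\|\Sigma\|^2+\frac\eta2\Tr K .
\]
Also $-\ip{\Sigma}{U}\le\frac\eta2\|\Sigma\|^2+\frac1{2\eta}$ when $\|U\|\le1$. Hence
\begin{equation}\label{eq:ub}
\text{regret}\le\frac1{2\eta}+\frac\eta2\Tr K .
\end{equation}
The optimal $K$ and $\eta=1/\theta(H)$ give the bound $\theta(H)$.

\emph{Lower bound for $J\ge n$.} Take an optimal labeling $(x_t)$ in $\R^J$ and a Haar-distributed orthogonal matrix $O$. Let $a_t=e_1$ and $f_t(z)=\ip{Ox_t}{z}$. Then $u_t=Ox_t$, whatever the protocol does.

Fix $t$, and let $T$ be the reflection that negates $x_t$ and fixes its orthogonal complement. Replacing $O$ by $OT$ preserves the distribution of $O$. It negates $u_t$ and leaves $u_s$ unchanged for every neighbor $s$ of $t$. So it leaves $W_t$ unchanged, and $\E f_t(W_ta_t)=0$. The best comparator has total loss $-\|\sum_tOx_t\|=-\theta(H)$.

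\emph{Lower bound in every dimension.} Let $c$ be the unit vector in the direction of $\sum_tx_t$, and let $\rho_t=\ip{x_t}{c}$. Then $\sum_t\rho_t=\theta(H)$. Each $\rho_t$ is nonnegative, since otherwise negating $x_t$ would improve the labeling. For a standard Gaussian vector $\zeta$, put
\[
\epsilon_t=\operatorname{sign}\ip{x_t}{\zeta},\qquad f_t(z)=-\epsilon_tz_1,\qquad a_t=e_1 .
\]
The variable $\ip{x_t}{\zeta}$ is independent of the whole family of $\ip{x_s}{\zeta}$ with $s$ adjacent to $t$. So the expected loss of the protocol is zero. The comparator $U=\operatorname{sign}\ip{c}{\zeta}\,e_1e_1^\top$ has expected total loss
\[
-\sum_t\frac2\pi\arcsin\rho_t\le-\frac2\pi\theta(H).
\]
In both cases, averaging over the stream gives the bound on the minimax regret. \qed

\subsection*{Proof of Theorem \ref{thm:flow}}

\emph{Upper bound.} Let $y_{0t}$ be the probability that the path starts at $t$. Then
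\[
y_t=y_{0t}+\sum_{1\le s<t}y_{st},\qquad \sum_ty_{0t}=1,\qquad \sum_{t>s}y_{st}\le y_s\quad(s\ge1).
\]
So $W_t$ is a convex combination of $0$ and the matrices $V_s$. Convexity of the squared norm gives
\[
\sum_ty_t\|W_t-U\|^2\le\|U\|^2+\sum_sy_s\|V_s-U\|^2 .
\]
On the other hand,
\[
y_t\|V_t-U\|^2\le y_t\|W_t-U\|^2-2\eta\ip{\Delta_t}{W_t-U}+\eta^2/y_t .
\]
Summing over $t$ and combining the two, the regret is at most $\frac1{2\eta}+\frac\eta2\phi(H)^2=\phi(H)$.

\emph{Lower bound.} By induction on $t$, the replica $W_t$ of a general protocol is a function of $a_t$, the coins, and the data of the earlier neighbors of $t$ in $H^*$. For the linear losses used above, these data are the same as the SFs. Hence the lower bounds of Theorem~\ref{thm:main} apply with $H^*$ in place of $H$. Taking $J\ge n$ shows in particular that $\theta(H^*)\le\phi(H)$.

It remains to prove $\theta(H^*)\ge\phi$, where $\phi=\phi(H)$. Let $y$ be optimal. Mixing the optimal distribution with a fixed path $\pi$ cannot decrease $\sum_t1/y_t$. Differentiating at mixing weight zero gives $\sum_{t\in\pi}y_t^{-2}\le\sum_ty_t^{-1}=\phi^2$. So the weights $w_t=(\phi y_t)^{-2}$ satisfy
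\begin{equation}\label{eq:weights}
\sum_{t\in\pi}w_t\le1\ \text{ for every increasing path }\pi,\qquad \sum_t\sqrt{w_t}=\phi .
\end{equation}
Let $\ell_t\le1$ be the largest weight of a path that ends at $t$. Let $x_t\in L^2[0,1]$ be the indicator of $(\ell_t-w_t,\ell_t]$, divided by $\sqrt{w_t}$. If $s<t$ are adjacent in $H^*$, then $\ell_s\le\ell_t-w_t$, so $x_s\perp x_t$. Thus $(x_t)$ is a labeling of $H^*$. The inner product of its sum with the constant function $1$ is $\sum_t\sqrt{w_t}=\phi$. \qed

\subsection*{Proof of Corollary \ref{cor:delay}}

Let $I_t=\{t,\dots,t+d_t\}$. Two steps are adjacent exactly when their intervals are disjoint, and $H=H^*$. Given $\nu$, label $t$ by the normalized indicator of $I_t$ in $L^2(\nu)$. If $\nu(I_t)=0$, use a new orthogonal direction instead. Taking the inner product with the constant function gives $\theta(H)\ge\sum_t\sqrt{\nu(I_t)}$.

Conversely, take $w$ from \eqref{eq:weights}. Let $\ell(j)$ be the largest weight of a path whose intervals lie in $\{1,\dots,j\}$, or $0$ if there is no such path. Then $\ell$ is nondecreasing, $\ell\le1$, and $\ell(t+d_t)\ge\ell(t-1)+w_t$. Put $\nu(j)=\ell(j)-\ell(j-1)$, and place any remaining mass arbitrarily. Then $\nu(I_t)\ge w_t$, so $\sum_t\sqrt{\nu(I_t)}\ge\phi(H)=\theta(H)$. \qed

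\subsection*{Removing one-way links}

The idea is to correlate a worker's gradients only with the \emph{future} gradients of the workers that it hears. This needs a strictly triangular matrix that is close to a positive semidefinite one.

For $m\ge2$ let $\delta=(\sum_{j=1}^m1/j)^{-1}\le1/\ln m$. Define $m\times m$ matrices
\[
Y_{ab}=\begin{cases}\delta/(b-a)&b>a,\\0&b\le a,\end{cases}
\qquad X=\tfrac12(Y+Y^\top)+\delta I .
\]
We use two classical inequalities, valid for all $m$ and all real $\omega$ (see~\cite{mmr}):
\[
\sum_{j=1}^m\frac{\cos j\omega}{j}\ge-1,\qquad\Big|\sum_{j=1}^m\frac{\sin j\omega}{j}\Big|\le2 .
\]
The matrix $Y$ is a finite section of the Toeplitz operator with symbol $\delta\sum_{j\le m}e^{ij\omega}/j$. The real part of this symbol lies in $[-\delta,1]$, and the imaginary part lies in $[-2\delta,2\delta]$. Moreover $\one^\top Y\one=\delta\sum_{j\le m}(m-j)/j=m-\delta m$. Therefore
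\begin{equation}\label{eq:XY}
0\preceq X\preceq(1+\delta)I,\qquad\one^\top X\one=m,\qquad\|\tfrac12(Y-Y^\top)\|\le2\delta,\qquad\|Y-X\|\le3\delta .
\end{equation}

\begin{lem}\label{lem}
Let the order consist of $m\ge2$ repetitions of a pass of $k$ slots, each slot belonging to a worker. Let $B\succeq0$ be a $k\times k$ matrix with unit diagonal. Suppose that $B_{ij}=0$ whenever $i\ne j$ belong to the same worker or to workers that hear each other. Let $N_{ij}=B_{ij}$ if the worker of $i$ hears the worker of $j$ but not conversely, and $N_{ij}=0$ otherwise. Then
\[
\theta(H)^2\ge\frac{m\,\one^\top B\one}{1+(1+6\|N\|)/\ln m}.
\]
\end{lem}

\begin{proof}
Index the steps by pairs $(i,a)$ of a slot and a pass. Put
\[
\Gamma=B\otimes X+I\otimes\big((1+\delta)I-X\big)+\Big[N\otimes(Y-X)+N^\top\otimes(Y-X)^\top+6\delta\|N\|I\Big].
\]
By \eqref{eq:XY}, each of the three summands is positive semidefinite. Hence $\Gamma\succeq0$ and $\one^\top\Gamma\one\ge m\,\one^\top B\one$.

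The diagonal blocks of $\Gamma$ equal $\beta I$, where $\beta=1+\delta+6\delta\|N\|$. For $i\ne j$, the block $(i,j)$ is zero if the two workers are equal or hear each other. If the worker of $i$ hears the worker of $j$ but not conversely, the block is $B_{ij}Y$. In that case $(i,a)$ is adjacent to $(j,b)$ only if $(j,b)$ comes first. This forces $b\le a$, and so $Y_{ab}=0$. Thus $\Gamma$ vanishes on all edges of $H$, and $\Gamma/\beta$ is the Gram matrix of a labeling.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:net}}

\emph{Upper bound.} For any order, put $K_{ts}=\vartheta A_{p_tp_s}$. This matrix is supported on $H$. It satisfies $K\succeq\one\one^\top$, because $K-\one\one^\top$ arises from $\vartheta A-\one\one^\top$ by repeating and deleting rows and the matching columns. Its trace is $\vartheta n$. Protocol \eqref{eq:net} with step size $\sqrt{\vartheta/n}$ is protocol \eqref{eq:wsfb} with this $K$ and step size $1/\sqrt{\vartheta n}$. Now apply \eqref{eq:ub}.

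\emph{Lower bound.} Take $(x_p)$ and $c$ attaining \eqref{eq:lov2} for $\Gr$. Choose signs so that $\rho_p=\ip{x_p}{c}\ge0$. For a large number $\kappa$, give worker $p$ exactly $k_p=\lceil\kappa\rho_p^2\rceil$ slots per pass. The pass has length $k\le\kappa\vartheta+P$. Assign to the $j$th slot of $p$ the vector
\[
\frac{x_p}{\sqrt{k_p}}\ \oplus\ \Big(e_j-\frac{\one}{k_p}\Big),
\]
where the second component lies in a copy of $\R^{k_p}$ reserved for $p$.

The vectors of worker $p$ are orthonormal and sum to $\sqrt{k_p}\,x_p$. Vectors of workers that hear each other are orthogonal. So their Gram matrix $B$ satisfies the hypothesis of Lemma~\ref{lem}, and
\[
\one^\top B\one\ge\Big(\sum_p\sqrt{k_p}\,\rho_p\Big)^2\ge\kappa\vartheta^2 .
\]
Use $m=\lfloor n/k\rfloor$ passes, and assign the remaining steps arbitrarily. Those steps can be labeled by new orthogonal directions, so they do not decrease $\theta$. The matrix $N$ does not depend on $m$, so Lemma~\ref{lem} gives
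\[
\liminf_{n\to\infty}\frac{\theta(H)^2}{n}\ge\frac{\kappa\vartheta^2}{\kappa\vartheta+P}.
\]
Letting $\kappa\to\infty$ completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:oneway}}

(a) The matrix $K_{ts}=P\cdot1[p_t=p_s]$ is feasible in \eqref{eq:dual} and has trace $Pn$. So the gain is at least $1$. For the upper bound, apply Lemma~\ref{lem} with $B=\one\one^\top$. Then $N=M$ and $\|M\|=Q$.

(b) Write $E=M-\frac QP\one\one^\top$, so that $\|E\|=\lambda$.

\emph{Upper bound on the gain.} Put
\begin{align*}
\Gamma={}&\one\one^\top\otimes X+I\otimes\big((1+\delta)I-X\big)
+\delta\big(\one\one^\top-2M-2M^\top+4\lambda I\big)\otimes I\\
&+\Big[(M-M^\top)\otimes\tfrac12(Y-Y^\top)+4\lambda\delta I\Big].
\end{align*}
The first two summands are positive semidefinite by \eqref{eq:XY}. So is the third, because
\[
\one\one^\top-2M-2M^\top=(1-4Q/P)\one\one^\top-2(E+E^\top).
\]
So is the fourth, because $\|M-M^\top\|=\|E-E^\top\|\le2\lambda$. Hence $\Gamma\succeq0$ and $\one^\top\Gamma\one\ge P^2m=Pn$.

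The diagonal blocks equal $\beta I$ with $\beta=1+(2+8\lambda)\delta$. If $p$ hears $q$, the block $(p,q)$ is $X-\delta I+\frac12(Y-Y^\top)=Y$. As in Lemma~\ref{lem}, $\Gamma/\beta$ is the Gram matrix of a labeling. So the gain is at most $\beta$.

\emph{Lower bound on the gain.} Place the steps, in order, at leaves of a complete binary tree of depth $d=\lceil\log_2n\rceil$. Define $0/1$ vectors $g_t,h_t$ indexed by the internal nodes: $g_t$ marks the nodes whose right subtree contains $t$, and $h_t$ marks those whose left subtree contains $t$. Then $\ip{g_t}{h_s}=1[s<t]$ and $\|g_t\|^2+\|h_t\|^2=d$. Put
\[
Z_{ts}=E_{p_tp_s}\ip{g_t}{h_s}+E_{p_sp_t}\ip{g_s}{h_t}
+\lambda\,1[p_t=p_s]\big(\ip{g_t}{g_s}+\ip{h_t}{h_s}\big).
\]
For $z\in\R^n$, let $g=\sum_tz_t\,e_{p_t}\otimes g_t$ and $h=\sum_tz_t\,e_{p_t}\otimes h_t$. Then
\[
z^\top Zz=2g^\top(E\otimes I)h+\lambda(\|g\|^2+\|h\|^2)\ge0 .
\]
So $K=\one\one^\top+\frac PQZ$ satisfies $K\succeq\one\one^\top$. For $s<t$ with $p_s\ne p_t$ we have $K_{ts}=\frac PQM_{p_tp_s}$, so $K$ is supported on $H$. Its trace is $n(1+P\lambda d/Q)$. By \eqref{eq:dual}, the gain is at least $Q/(Q/P+\lambda d)\ge Q/(1+\lambda d)$. \qed

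\subsection*{Proof of Theorem \ref{thm:stoch}}

(a) Let $\Sigma_p=\sum_r\Delta_p^r$. By the symmetry of $A$,
\[
\sum_{r,p}\ip{\Delta_p^r}{W_p^r}
=-\frac\eta2\sum_{p,q}A_{pq}\ip{\Sigma_p}{\Sigma_q}+\frac\eta2\sum_r\sum_{p,q}A_{pq}\ip{\Delta_p^r}{\Delta_q^r}.
\]
Using $A\succeq\one\one^\top/\vartheta$ as in the proof of \eqref{eq:ub}, we obtain
\[
\sum_{r,p}\ip{\Delta_p^r}{W_p^r-U}\le\frac{\vartheta R^2}{2\eta}+\frac\eta2\sum_r\sum_{p,q}A_{pq}\ip{\Delta_p^r}{\Delta_q^r}.
\]
The matrix $A$ is positive semidefinite with unit diagonal. So $|A_{pq}|\le1$ and $\|A\|\le Q+1$. Let $\mu_p^r$ be the conditional mean of $\Delta_p^r$. By independence, the inner sum on the right has conditional expectation at most $P\sigma^2+(Q+1)\sum_p\|\mu_p^r\|^2$. Writing $\mathcal E=\frac1{PC}\sum_{r,p}\E F(W_p^r)-F(U)$, we get
\[
\mathcal E\le\frac{R^2}{2\eta SC}+\frac\eta2\Big(\sigma^2+\frac{Q+1}{PC}\sum_{r,p}\E\|\mu_p^r\|^2\Big).
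\]
By Jensen's inequality it suffices to bound $\mathcal E$. In the Lipschitz case, use $\|\mu_p^r\|\le\Lambda$ and optimize $\eta$. In the smooth case, use $\|\mu_p^r\|^2\le2L(F(W_p^r)-F(U))$. For $\eta\le1/(2L(Q+1))$ this gives $\mathcal E\le R^2/(\eta SC)+\eta\sigma^2$. Take $\eta$ to be the smaller of $1/(2L(Q+1))$ and $R/(\sigma\sqrt{SC})$.

(b) The objective depends only on the first column $w$ of $W$, so all updates have rank at most one. Take $(x_p)$ and $c$ from the definition of $S^+$. We may assume that they lie in $\R^P$, by projecting $c$ onto the span of the $x_p$ and normalizing. Set
\[
\gamma=\frac k{6C},\qquad\Lambda=\sigma\sqrt\gamma,\qquad
F(w)=\Lambda\max_{p\le P,\ j\le k}\ip{x_p\otimes e_j}{w},\qquad
U=-R\,c\otimes\frac{\one}{\sqrt k}.
\]
Then $(Q+1)\Lambda^2\le\sigma^2$, and $F(U)\le-\Lambda R/\sqrt{S^+k}=-\sigma R/\sqrt{6S^+C}$.

The oracle of worker $p$ returns $0$ with probability $1-\gamma$. Otherwise it \emph{fires}, and returns $\Lambda/\gamma$ times a vector that attains the maximum. It chooses a vector of the form $x_p\otimes e_j$ whenever one attains the maximum. This oracle is unbiased, and its variance is at most $\Lambda^2/\gamma=\sigma^2$.

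A given oracle fires at least $k$ times with probability at most $\binom Ck\gamma^k\le(e/6)^k\le1/(2P)$. So with probability at least $1/2$, every oracle fires fewer than $k$ times. On this event we show by induction on the rounds that each worker $p$ produces only nonnegative multiples of the vectors $x_p\otimes e_j$.

Suppose that this holds so far, and let $w$ be a replica or output of $p$. The protocol is nonnegative, and the vectors $x_q\otimes e_j$ have nonnegative inner products. Hence $F(w)\le0$. Worker $p$ has not yet produced $x_p\otimes e_j$ for some $j$. That vector is orthogonal to its own earlier updates and to all updates of its neighbors, and hence to $w$. So $F(w)=0$, and $x_p\otimes e_j$ attains the maximum. This continues the induction and shows that $F=0$ at every output.

(c) Take the losses $\frac12(w-\xi)^2$ with i.i.d.\ standard Gaussian $\xi$, so that $\Delta_p^r=W_p^r-\xi_p^r$. Let $z$ be a unit eigenvector of $A$ with eigenvalue $-\mu<0$, and let $v_r=\sum_pz_pW_p^r$. Then
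\[
v_{r+1}=(1+\mu\eta_r)v_r-\mu\eta_r\sum_pz_p\xi_p^r .
\]
Hence $\E v_r^2\ge\mu^2\eta_0^2\prod_{1\le j<r}(1+\mu\eta_j)^2\to\infty$.

A connected graph that is not complete contains an induced path on three vertices. With unit weights on the diagonal and on the edges, the quadratic form of $A$ at the vector $(1,-\sqrt2,1)$ on this path is $4-4\sqrt2<0$. \qed

\subsection*{The entries of Table \ref{tab}}

Let $G$ be undirected. Labeling each color class of a proper coloring by its own basis vector gives $S\le S^+\le\chi(G)\le Q+1$.

If $G$ is $Q$-regular and triangle-free, put
\[
\tilde x_p=\frac1{\sqrt2}\Big(e_p-Q^{-1/2}\sum_{q\sim p}e_q\Big)+Q^{-1/4}e_0 .
\]
These vectors are orthogonal on the edges, have nonnegative inner products elsewhere, and have squared norm $1+Q^{-1/2}$. Normalizing them and taking $c=e_0$ gives $S^+\le1+\sqrt Q$.

If $G$ is $Q$-regular and its adjacency matrix $M$ has least eigenvalue $-\mu$, then
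\[
I+M/\mu\succeq(1+Q/\mu)\,\one\one^\top/P .
\]
So $S\ge1+Q/\mu$, which is the eigenvalue bound of~\cite{lovasz}. We have $\mu=1$ for disjoint cliques, $\mu=Q$ for bipartite graphs, and $\mu\le2\sqrt{Q-1}$ for non-bipartite Ramanujan graphs. Together with the upper bounds, this proves the corresponding rows, and also $S^+\le2S$ for these graphs.

The row for random graphs is Juh\'asz's theorem that $\vartheta=\Theta(\sqrt P)$ with high probability~\cite{juhasz}. The last row holds because the empty graph has $\vartheta=P$.

\subsection*{Proof of Proposition \ref{prop:l1}}

Let $2^r=2P$. The workers are the vectors of odd weight in $\mathbb F_2^r$, with $v$ adjacent to $v'$ when $v\cdot v'=0$. The adjacency matrix satisfies $2M=\one\one^\top+Z$, where $Z_{vv'}=(-1)^{v\cdot v'}$. The matrix $Z$ is a submatrix of a Hadamard matrix of order $2P$, so $\|Z\|\le\sqrt{2P}$. Thus $2M+\sqrt{2P}\,I\succeq\one\one^\top$, and \eqref{eq:lov1} gives $\vartheta\le\sqrt{2P}$.

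Let $n=Pm$ with $m$ odd. Worker $v$ always has the feature vector $((-1)^{v\cdot x})_{x\in\mathbb F_2^r}$. Draw $y\in\mathbb F_2^r$ uniformly. For each $v$, independently draw $m$ uniform signs conditioned on having a positive sum, and multiply them all by $(-1)^{v\cdot y}$. The resulting signs $\epsilon$ define the successive losses $z\mapsto-\epsilon z$ of worker $v$.

Replacing $y$ by $y+v$ flips $v\cdot y$ and fixes $v'\cdot y$ for every neighbor $v'$. Hence the signs of $v$ are i.i.d.\ uniform, and they are independent of all the data of its neighbors. So the expected loss of any SF protocol is zero.

For the comparator $e_y$, the total loss of each worker is minus the absolute value of the sum of its signs. By Khintchine's inequality, its expectation is at most $-\sqrt{m/2}$. The expected regret is therefore at least $P\sqrt{m/2}=\sqrt{Pn/2}$. \qed

\end{document}
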